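# On the Contact Graphs for Which Single-Virus Equilibria Determine the Equilibria of a Competitive SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers competing viruses in the networked susceptible-infected-susceptible (SIS) model, each irreducible and above its epidemic threshold. Viruses that have the same single-virus endemic equilibrium share a simplex of equilibria: a line for two viruses, a plane for three. We determine the contact graphs on which, for every choice of such viruses, there is no other endemic equilibrium. For two viruses every graph qualifies. For three, a graph qualifies if, and only if, at most one of its blocks has more than three nodes and none has more than five. For four or more viruses, five is replaced by four. On every other graph, suitable rates yield a locally exponentially stable equilibrium outside the simplex. Next, for three or more viruses, we show that strictly ordered single-virus equilibria rule out coexistence equilibria precisely on stars and on the triangle. Finally, we prove global convergence to the simplex, on any graph, when the viruses also share their healing rates and a left Perron vector.

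## I. Introduction

In the networked SIS model, a single virus above its threshold settles at a unique endemic equilibrium [1], which we call its *profile*. It is natural to use profiles to predict what happens when viruses compete. Viruses with equal profiles should be evenly matched, and a virus whose profile is larger at every node should win.

For two viruses, there is support for both predictions. Equal profiles give a locally attractive line of equilibria, and ordered profiles decide the local stability of the boundary equilibria [2], [3]. For three viruses, Gracy, Ye, Anderson and Uribe [4] obtain two continua of equilibria. One is a line, formed by two *different* viruses with a common profile. The other is a globally attractive plane, formed by three *identical* viruses. Their constructions suggest looking at three different viruses with a common profile. The plane is still present, and every pair is evenly matched. Can the three together settle anywhere else?

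They can, and whether they can is decided by the block structure of the contact graph. The contributions of this paper are the following.

i) For each number of viruses, we characterize the graphs on which a common profile forces every endemic equilibrium into the simplex. On all other graphs, we construct a stable equilibrium outside it. The smallest examples have six nodes for three viruses, and five nodes for four or more; see Theorem 1.

ii) We solve the corresponding problem for strictly ordered profiles. Two such viruses have no coexistence equilibrium, but three can coexist stably on any graph other than a star or a triangle; see Theorem 2.

iii) We prove global convergence to the simplex for any number of viruses that share a profile, healing rates and a left Perron vector; see Theorem 3.

iv) We show that a point of the plane can be unstable on a path with three nodes, and become stable when the healing rates are scaled to unity. This gives a negative answer, by means of a non-isolated equilibrium, to a question in [4, Section III]; see Example 2.

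### Paper Outline

Section II sets up the model and the questions. Section III states the main classification and proves its positive half, and Section IV constructs the equilibria needed for the other half. Ordered profiles are treated in Section V, and global convergence in Section VI. Section VII gives two examples, and Section VIII concludes.

### Notations

Let $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $a\gg b$ means that $a_i>b_i$ for all $i$. The spectral radius is $\rho(\cdot)$. A matrix is *Hurwitz* if its eigenvalues have negative real parts, and *stochastic* if it is nonnegative with unit row sums. A *Laplacian* has zero row sums and nonpositive off-diagonal entries.

Graphs are simple and undirected. A matrix is *supported on* $G$ if its off-diagonal entries vanish outside the edges of $G$. A *block* is a maximal connected subgraph with no cut node of its own. A *minor* is obtained by deleting nodes or edges and contracting edges. We write $C_r$ for the cycle on $r$ nodes, and $K_{2,r}$ for the complete bipartite graph.

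## II. Problem Formulation

### A. Model

Let $G$ be a connected graph on $[n]$, with $n\ge2$. Let $x_i^k$ be the fraction of population $i$ infected by virus $k\in[m]$, and put $w=\sum_k x^k$. The model of [4], [5] is

$$\dot x^k=\big(-D^k+(I-\operatorname{diag}(w))B^k\big)x^k,\qquad k\in[m], \tag{1}$$

where $D^k=\operatorname{diag}(\delta_i^k)$ holds the healing rates and $B^k$ the infection rates. The set $\mathcal D=\{x: x^k\ge \mathbf 0,\ w\le\mathbf 1\}$ is positively invariant [5, Lemma 1]. An equilibrium in $\mathcal D$ is *endemic* if it is nonzero, and is a *coexistence equilibrium* if at least two viruses are present.

### B. Assumptions and Preliminary Lemmas

The following assumption is in force throughout.

**Assumption 1.** For each $k$, $D^k$ is positive diagonal, $B^k$ is nonnegative, irreducible and supported on $G$, and $\rho((D^k)^{-1}B^k)>1$.

We call such a pair $(D^k,B^k)$ a *virus on* $G$. The graph only records where transmission between populations is allowed. Rates need not be symmetric, and transmission within a population is permitted. A virus is *full* if its rates are positive in both directions of every edge.

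By [1], virus $k$ has a unique profile $\mathbf 0\ll z^k\ll\mathbf 1$ satisfying $(I-Z^k)B^kz^k=D^kz^k$, where $Z^k=\operatorname{diag}(z^k)$. The viruses are *matched* if $z^1=\dots=z^m=z$, and *ranked* if $z^1\gg\dots\gg z^m$. Matched viruses have the simplex of equilibria

$$\mathcal E=\Big\{(\alpha_1z,\dots,\alpha_mz):\ \alpha_k\ge0,\ \textstyle\sum_k\alpha_k=1\Big\}.$$

Define

$$y^k=(Z^k)^{-1}x^k,\qquad Y=\textstyle\sum_k y^k,\qquad P^k=(D^kZ^k)^{-1}(I-Z^k)B^kZ^k .$$

The matrix $P^k$ is stochastic, irreducible and supported on $G$. Conversely, any such matrix, any positive diagonal $D^k$ and any $\mathbf 0\ll z^k\ll\mathbf 1$ define a virus with profile $z^k$. In these variables, (1) reads

$$\dot y_i^k=\delta_i^k\big(\sigma_i^k(P^ky^k)_i-y_i^k\big),\qquad \sigma_i^k=\frac{1-w_i}{1-z_i^k}. \tag{2}$$

For matched viruses, $\sigma_i^k$ does not depend on $k$, and equals

$$\sigma_i=1+c_i(1-Y_i),\qquad c_i=z_i/(1-z_i). \tag{3}$$

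**Lemma 1.** At an equilibrium in $\mathcal D$, we have $w\ll\mathbf 1$, and each $x^k$ is zero or strictly positive. If $x^k\ne\mathbf 0$, then, with $L^k=I-P^k$,

$$\operatorname{sgn}(L^ky^k)_i=\operatorname{sgn}(z_i^k-w_i),\qquad i\in[n]. \tag{4}$$

*Proof:* If $w_i=1$, then $\dot w_i<0$. Hence $w\ll\mathbf 1$. Now $x_i^k=0$ forces $(B^kx^k)_i=0$, and irreducibility gives $x^k=\mathbf 0$. Finally, (2) yields $(L^ky^k)_i=y_i^k(z_i^k-w_i)/(1-w_i)$. $\square$

Let $\Lambda_G$ be the usual graph Laplacian of $G$. *Blending* a stochastic matrix $P$ supported on $G$ means replacing it by $(1-\eta)P+\eta(I-\Lambda_G/n)$, for small $\eta>0$. The result is stochastic and positive on all edges, and hence irreducible. The *matrix of a map* $f$ on the nodes is the stochastic matrix with ones in the positions $(i,f(i))$.

### C. Lines and planes of equilibria in earlier work

For two matched viruses, the line $\mathcal E$ is locally exponentially attractive [3, Proposition 3.9]. It remains so in the presence of a third virus that cannot invade [4, Theorem 3]. For three identical viruses, the plane is globally attractive [4, Theorem 4]. The follow-up paper [6, Proposition 8] secures the existence of a plane in a wider setting.

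A closely related result comes from ecology. Cantrell, Cosner, Lou and Schreiber [7, Theorem 4] study two populations with "ideal free" dispersal, in a class of models that includes equations of the form (1). They show that the nonzero equilibria form a line, and that this line is an attractor. To our knowledge, the equilibria of three or more distinct matched viruses have not been determined, nor has the role of the graph been examined.

### D. Problem Statements

We address three questions.

i) On which graphs does every endemic equilibrium of $m$ matched viruses belong to $\mathcal E$?

ii) On which graphs do $m$ ranked viruses never have a coexistence equilibrium?

iii) Can global convergence to $\mathcal E$ be guaranteed for matched viruses that are not identical?

## III. Does every endemic equilibrium lie in the simplex?

For $m\ge3$, call $G$ *$m$-rigid* if both of the following hold:

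- at most one block of $G$ has more than three nodes;
- every block has at most five nodes if $m=3$, and at most four nodes if $m\ge4$.

For $m\le2$, call every connected graph $m$-rigid.

**Theorem 1.** Consider system (1) under Assumption 1.

i) If $G$ is $m$-rigid, then, for any $m$ matched viruses on $G$, the set of endemic equilibria is $\mathcal E$.

ii) If $G$ is not $m$-rigid, then, for every $\mathbf 0\ll z\ll\mathbf 1$, there are $m$ full viruses on $G$, with profile $z$ and $D^k=I$, that have a locally exponentially stable coexistence equilibrium outside $\mathcal E$.

For instance, trees of any size fall under statement i) for every $m$. The five-cycle does so for three viruses but not for four, and the six-cycle fails already for three.

In the rest of this section we prove statement i). For matched viruses, $w_i=z_iY_i$. After the absent viruses are discarded, (4) becomes

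$$\operatorname{sgn}(L^ky^k)_i=s_i:=\operatorname{sgn}(1-Y_i)\qquad\text{for all }i,k. \tag{5}$$

In the next two lemmas, the $L^k$ are arbitrary irreducible Laplacians supported on $G$. We write $(L^ky)_i=\sum_{j\ne i}\ell_{ij}^k(y_i-y_j)$, with $\ell_{ij}^k\ge0$.

**Lemma 2.** If (5) holds and some $y^k$ is not constant, then $m\ge3$ and $n\ge5$. If moreover $m=3$, then $n\ge6$.

*Proof:* Suppose that $y^k$ is not constant. By irreducibility, some maximizer $a_k$ of $y^k$ has $\ell^k_{a_kj}>0$ for a node $j$ that is not a maximizer. Thus $s_{a_k}=1$. Likewise, some minimizer $b_k$ has $s_{b_k}=-1$. In particular $s\neq\mathbf 0$, so by (5) none of the vectors $y^l$ is constant, and we may choose $a_k,b_k$ for every $k$. The sets $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_m\}$ are disjoint.

Let $t_k=\max y^k-\min y^k>0$. For $a\in\mathcal A$ and $b\in\mathcal B$, we have

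$$y_b^k-y_a^k\le t_k\big(1-\mathbb 1[a_k=a]-\mathbb 1[b_k=b]\big).$$

Since $Y_a<1<Y_b$, summing over $k$ gives

$$\sum_{k:\,a_k=a}t_k+\sum_{k:\,b_k=b}t_k<\sum_kt_k. \tag{6}$$

Choosing $a$ and $b$ to maximize the two sums on the left, we obtain $1/|\mathcal A|+1/|\mathcal B|<1$. Both sets therefore have at least two elements, and one has at least three. Hence $m\ge3$ and $n\ge5$.

Let $m=3$. If $a_1=a_2$, then the pair $(a_1,b_3)$ violates (6). By symmetry, the $a_k$ are distinct, and so are the $b_k$. Hence $n\ge6$. $\square$

The next lemma allows small end blocks to be removed.

**Lemma 3.** Let (5) hold. Let $U\cup\{o\}$, with $|U|\le2$, be a block whose only cut node of $G$ is $o\notin U$. Then $\operatorname{sgn}(y_i^k-y_o^k)=s_o$ for all $i\in U$ and all $k$. Moreover, the Laplacians formed from the weights $\ell^k_{ij}$ on $G-U$ are irreducible and satisfy (5).

*Proof:* We first show that $s$ is constant on $U$. Otherwise $U=\{i,j\}$ with $s_i>s_j$. Then $s_i\ge0\ge s_j$ and $Y_i<Y_j$, so $y_i^k<y_j^k$ for some $k$. The inequality $(L^ky^k)_i\ge0$ says that $y_i^k$ is at least a weighted average of $y_j^k$ and $y_o^k$. Hence $y_i^k\ge y_o^k$. In the same way, $(L^ky^k)_j\le0$ gives $y_j^k\le y_o^k$. This contradicts $y_i^k<y_j^k$.

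Let $s_U$ be the common value. On $U$, we have

$$(L^ky^k)_U=L^k_{UU}\,(y_U^k-y_o^k\mathbf 1).$$

A proper principal submatrix of an irreducible singular M-matrix has a nonnegative inverse [8, Chapter 6]. Therefore $y_i^k-y_o^k$ has sign $s_U$ for every $i\in U$ and every $k$. So does $1-Y_o=(1-Y_i)+(Y_i-Y_o)$, which shows that $s_o=s_U$.

Among the remaining rows, deleting $U$ changes only row $o$. It adds $\sum_{i\in U}\ell^k_{oi}(y_i^k-y_o^k)$ to $(L^ky^k)_o$. This quantity is zero or has sign $s_o$, so (5) is preserved. Irreducibility is preserved because a simple path between nodes outside $U$ cannot enter $U$. $\square$

*Proof of Theorem 1, statement i):* An $m$-rigid graph is also rigid for fewer viruses, so we may assume that all viruses are present. We show by induction on the number of blocks that (5) forces every $y^k$ to be constant.

If $m\le2$, or if $G$ is a single block, this follows from Lemma 2. Otherwise, $G$ has at least two end blocks, and one of them, say $U\cup\{o\}$, has at most three nodes. The graph $G-U$ is $m$-rigid. By Lemma 3 and the induction hypothesis, each $y^k$ is constant on $G-U$. Then $s_o=0$, and Lemma 3 gives $y_i^k=y_o^k$ on $U$.

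Since the $y^k$ are constant, (5) gives $Y=\mathbf 1$. The equilibrium therefore belongs to $\mathcal E$. $\square$

## IV. Existence of stable equilibria outside the simplex

We reduce statement ii) to six small graphs, and construct an equilibrium on each. Obtaining stable coexistence by perturbing a spatially segregated state is an idea that goes back at least to Levin [9]. Here, the segregated state must be made stable without giving any virus a larger profile at any node.

### A. Six minors

Let $F$ consist of two four-cycles with one node in common. Let $\Theta$ be $K_{2,3}$ with one edge subdivided.

**Lemma 4.** A connected graph that is not $3$-rigid has $C_6$, $\Theta$, $K_{2,4}$ or $F$ as a minor. One that is not $4$-rigid has $C_5$, $K_{2,3}$ or $F$ as a minor.

*Proof:* Consider a block with $N\ge4$ nodes, and a subgraph of it with at least two nodes. By Menger's theorem [10], any other node of the block lies on an *ear*: a path that meets the subgraph exactly in its two distinct ends.

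Take a longest cycle in the block, of length $r$. An ear through a node off this cycle has nonconsecutive ends, since otherwise the cycle could be lengthened. In particular, $r\ge4$.

If $r\ge5$, there is a $C_5$ minor, and if $r\ge6$, a $C_6$ minor. If $r=5$ and $N\ge6$, an ear produces a $\Theta$ minor.

If $r=4$ and $N\ge5$, an ear joins opposite nodes and has exactly one inner node. This gives a subgraph $K_{2,3}$. If also $N\ge6$, take an ear of this subgraph through a sixth node. Its ends are the two nodes of degree three, because any other pair is joined in $K_{2,3}$ by a path with at least three edges, which would give $r\ge5$. Hence there is a $K_{2,4}$ minor.

Finally, two blocks with at least four nodes contain two cycles of length at least four that share at most one node. Contracting a shortest path between them, and then shortening the cycles, gives $F$. $\square$

### B. From a minor to the whole network

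Let $H$ be a connected graph, let $Q^1,\dots,Q^m$ be stochastic matrices supported on $H$, and let $g^1,\dots,g^m\ge0$ be scalars. On the affine space $\Sigma=\{p:\sum_kp^k=\mathbf 1\}$, consider

$$\dot p_a^k=(Q^kp^k)_a+(g^k-S_a)p_a^k,\qquad S_a=\sum_l\big((Q^lp^l)_a+g^lp_a^l\big). \tag{7}$$

The variable $p_a^k$ represents the share of virus $k$ among the infections at node $a$ of $H$.

**Lemma 5.** Let $H$ be a minor of $G$. Suppose that (7) has an equilibrium $p_*\ge0$ whose Jacobian on $\Sigma$ is Hurwitz, and that no $p_*^k$ is constant. Fix $\mathbf 0\ll z\ll\mathbf 1$. Then, for all small $\varepsilon>0$, there are full viruses on $G$, with $D^k=I$ and profiles

$$z^k=\mathbf 1-\frac{\mathbf 1-z}{1+\varepsilon g^k}, \tag{8}$$

for which (1) has an equilibrium in the interior of $\mathcal D$ with a Hurwitz Jacobian. At this equilibrium, no $y^k$ is constant.

*Proof:* We first arrange that $p_*\gg0$. Blend each $Q^k$ on $H$. The equilibrium persists with a Hurwitz Jacobian, and attracts the trajectory that starts at the old equilibrium. The nonnegative part of $\Sigma$ is positively invariant, so the new equilibrium is nonnegative. If one of its entries $p_a^k$ were zero, then $(Q^kp^k)_a=0$, and irreducibility would give $p^k=\mathbf 0$. This is impossible for a small blend.

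*Construction.* Since $G$ is connected, its nodes can be partitioned into connected sets $W_a$, one for each node of $H$, so that each edge $ab$ of $H$ is represented by an edge $ij$ of $G$ with $i\in W_a$ and $j\in W_b$. Fix one representative for each edge, and put

$$N_{ij}^k=|W_a|Q_{ab}^k,\qquad N_{ji}^k=|W_b|Q_{ba}^k .$$

Set the other off-diagonal entries of $N^k$ to zero, and choose its diagonal so that $N^k\mathbf 1=\mathbf 0$. Let $\Lambda_0$ be the graph Laplacian of the edges lying inside the sets $W_a$. Define

$$P_0=I-\Lambda_0/n,\qquad P^k=P_0+\varepsilon N^k-\varepsilon^2\Lambda_G .$$

For small $\varepsilon>0$, these matrices are stochastic. Together with (8) and $D^k=I$, they define full viruses on $G$.

*The system at $\varepsilon=0$.* Identify $p\in\Sigma$ with the state given by $y_i^k=p_a^k$ for $i\in W_a$. At $\varepsilon=0$, all these states are equilibria of (2). Let $u$ be a perturbation of one of them. Put $v=\sum_ku^k$, and $r_i^k=u_i^k-p_a^kv_i$ for $i\in W_a$. By (3), the linearized equations are

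$$\dot v=(P_0-I-\operatorname{diag}(c))v,\qquad \dot r^k=(P_0-I)r^k,\qquad \textstyle\sum_kr^k=\mathbf 0 .$$

The first matrix is symmetric and negative definite. The second is symmetric and negative semidefinite, and its kernel consists of the vectors that are constant on each $W_a$. Thus zero is a semisimple eigenvalue whose eigenspace is the tangent space of $\Sigma$, and all other eigenvalues are negative. The spectral projection onto that tangent space sends $u$ to the averages of the $r^k$ over the sets $W_a$.

Write $\bar g_a=\sum_lg^lp_a^l$. At $p\in\Sigma$, (8) gives $\sigma_i^k=1+\varepsilon(g^k-\bar g_a)+O(\varepsilon^2)$ for $i\in W_a$. The coefficient of $\varepsilon$ in (2) is therefore

$$(N^ky^k)_i+(g^k-\bar g_a)p_a^k .$$

Its average over $W_a$ is $(Q^kp^k)_a-p_a^k+(g^k-\bar g_a)p_a^k$. The sum of these averages over $k$ is $\sum_l(Q^lp^l)_a-1$. Hence the spectral projection of this coefficient is exactly the right side of (7).

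*Persistence.* The remaining step is a standard singular perturbation argument [11], which we include for completeness. Take linear coordinates $(\tau,\xi)$ centered at $p_*$, with $\tau$ along $\Sigma$ and $\xi$ along the stable subspace at $p_*$. Then (2) has the form

$$\dot\tau=A(\tau,\xi)\xi+\varepsilon h_1(\tau,\xi,\varepsilon),\qquad \dot\xi=\Gamma(\tau,\xi)\xi+\varepsilon h_2(\tau,\xi,\varepsilon),$$

with smooth coefficients, $A(0,0)=0$, and $\Gamma_0=\Gamma(0,0)$ Hurwitz. Solving $\dot\xi=0$ gives $\xi=\varepsilon\varphi(\tau,\varepsilon)$, and substitution gives $\dot\tau=\varepsilon\Psi(\tau,\varepsilon)$. Here $\Psi(\tau,0)=h_1-A\Gamma^{-1}h_2$, evaluated at $\xi=0$ and $\varepsilon=0$, is the projected field (7). By hypothesis, $J=\partial_\tau\Psi(0,0)$ is Hurwitz.

The implicit function theorem now gives an equilibrium within $O(\varepsilon)$ of $p_*$. Its Jacobian is

$$\begin{bmatrix}\varepsilon J+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&\Gamma_0+O(\varepsilon)\end{bmatrix},$$

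where the upper left block is found by differentiating $\dot\tau=\varepsilon\Psi$ along $\xi=\varepsilon\varphi$. For small $\varepsilon$, the sum of quadratic Lyapunov functions for $J$ and $\Gamma_0$ is a strict Lyapunov function for this matrix, which is therefore Hurwitz. At the equilibrium, $y$ is close to $p_*\gg0$ and $w$ is close to $z\ll\mathbf 1$. The remaining assertions follow. $\square$

Further viruses can be added without disturbing this equilibrium.

**Lemma 6.** Suppose that (1) has an equilibrium $x\in\mathcal D$ with a Hurwitz Jacobian and with $y^1$ nonconstant. For any $\mathbf 0\ll z'\le z^1$, one can add a full virus with profile $z'$ and unit healing rates so that the Jacobian at $(x,\mathbf 0)$ is Hurwitz.

*Proof:* Some minimizer $b$ of $y^1$ has $(L^1y^1)_b<0$. By (4), $w_b>z_b^1\ge z_b'$, so the new virus has $\sigma_b'<1$. Let $P'$ be the matrix of a map that fixes $b$ and sends every other node one step closer to $b$. The eigenvalues of $\operatorname{diag}(\sigma')P'-I$ are $\sigma_b'-1$ and $-1$. This matrix remains Hurwitz after $P'$ is blended. The Jacobian of the enlarged system is block triangular, with this matrix and the old Jacobian on its diagonal. $\square$

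### C. Segregated equilibria

A *pattern* on $H$ consists of nonempty proper sets of nodes $U_1,\dots,U_m$ that cover $H$, together with maps $f_k:U_k\to U_k$ such that $f_k(a)$ is equal or adjacent to $a$. Virus $k$ is present on $U_k$, and node $a$ receives it from $f_k(a)$. The *pattern system* is

$$\dot p_a^k=p^k_{f_k(a)}+(g^k-S_a)p_a^k\quad(a\in U_k),\qquad S_a=\sum_{l:\,a\in U_l}\big(p^l_{f_l(a)}+g^lp_a^l\big). \tag{9}$$

It evolves on the part of $\Sigma$ where each $p^k$ vanishes outside $U_k$.

**Lemma 7.** Suppose that (9) has an equilibrium with a Hurwitz Jacobian, at which:

a) each $p^k$ is positive on $U_k$, and $S_a>g^k$ for all $a$ and $k$;

b) for each $k$, every component of $H-U_k$ contains a node $b$ with $S_b>1+g^k$.

Then, for suitable $Q^k$, this point is an equilibrium of (7) with the properties required in Lemma 5.

*Proof:* On each component of $H-U_k$, extend $f_k$ by fixing a node $b$ as in b), and sending every other node one step closer to $b$ within the component. Let $Q^k$ be the matrix of $f_k$. Then (7) restricts to (9).

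The linearized equations for the vanishing coordinates are

$$\dot u_a^k=u^k_{f_k(a)}+(g^k-S_a)u_a^k,\qquad a\notin U_k .$$

They involve no other coordinates. Ordered by distance from the chosen nodes, they are triangular, with diagonal entries $1+g^k-S_b<0$ and $g^k-S_a<0$. The Jacobian of (7) is thus block triangular and Hurwitz. No $p^k$ is constant, since $U_k$ is nonempty and proper. $\square$

*Proof of Theorem 1, statement ii):* Take all $g^k=0$. We give a pattern on each graph of Lemma 4.

Each node is named after the viruses that it carries. For example, nodes $13$ and $13'$ belong to $U_1$ and $U_3$ only. We set $f_k(a)=k$ whenever $a\in U_k$ is equal or adjacent to a node named $k$. The remaining values are listed in the table.

| $H$ | Viruses | Edges | Remaining values of $f_k$ |
|---|---|---|---|
| $C_6$ | 3 | cycle $(1,12,2,23,3,13)$ | none |
| $\Theta$ | 3 | paths $(2,1,13)$, $(2,12,13)$, $(2,23,3,13)$ | $f_1(12)=13$ |
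| $K_{2,4}$ | 3 | parts $\{1,23\}$ and $\{2,3,12,13\}$ | $f_2(12)=f_3(13)=23$ |
| $F$ | 3 | cycles $(12,j,j3,j3')$, $j=1,2$ | $f_j(j3')=12$, $f_3(j3)=f_3(j3')=j3'$ |
| $C_5$ | 4 | cycle $(1,13,34,24,2)$ | $f_3$ swaps $13,34$; $f_4$ swaps $24,34$ |
| $K_{2,3}$ | 4 | parts $\{13,24\}$ and $\{1,2,34\}$ | as for $C_5$ |

A node carrying one virus has $S_a=1$ and no free coordinate. A node carrying two viruses has one free coordinate.

*The graphs $C_6$, $\Theta$ and $K_{2,4}$.* A node $kl$ that receives its viruses from nodes $k$ and $l$ has $S_{kl}=2$, and equilibrium shares $1/2$. Every other node with two viruses receives one of them from such a node, and the other from a node with a single virus. It therefore has $S=3/2$ at equilibrium, and shares $1/3$ and $2/3$. In this order the Jacobian is triangular, and each diagonal entry is $-2$ or $-3/2$.

For $\{j,k,l\}=\{1,2,3\}$, the graph $H-U_j$ has nodes $k$, $l$ and $kl$. It is connected in all three cases, and $S_{kl}>1$.

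*The graph $F$.* Node $12$ has $S_{12}=2$ and shares $1/2$. The share $q$ of virus $j$ at node $j3'$ obeys

$$\dot q=(p_{12}^j-q)(1-q),$$

and we take $q=1/2$. Then $S_{j3'}=1$ and $S_{j3}=3/2$, and virus $j$ has share $2/3$ at node $j3$. The Jacobian is triangular, with diagonal entries among $-2$, $-1/2$ and $-3/2$.

The graphs $H-U_1$, $H-U_2$ and $H-U_3$ are the paths $(2,23,23')$, $(1,13,13')$ and $(1,12,2)$. The middle node of each has $S>1$.

*The graphs $C_5$ and $K_{2,3}$.* Put $q=p_{34}^3$, $q_3=p_{13}^3$ and $q_4=p_{24}^4$. In both cases, (9) reads

$$\dot q=q_3-(q_3+q_4)q,\qquad \dot q_3=q-(1+q)q_3,\qquad \dot q_4=1-q-(2-q)q_4 .$$

The point $(1/2,1/3,1/3)$ is an equilibrium, with $S_{13}=S_{24}=3/2$ and $S_{34}=2/3$. Its Jacobian has characteristic polynomial

$$\big(\lambda+\tfrac32\big)\big(\lambda^2+\tfrac{13}{6}\lambda+\tfrac13\big),$$

and is therefore Hurwitz. For $k=1,\dots,4$, the node sets of $H-U_k$ are $\{2,24,34\}$, $\{1,13,34\}$, $\{1,2,24\}$ and $\{1,2,13\}$. Each is connected in both graphs, and contains $13$ or $24$.

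Thus Lemma 7 applies in all six cases. If $G$ is not $m$-rigid, Lemma 4 supplies one of these minors whose pattern uses at most $m$ viruses. Lemma 5 gives full viruses on $G$ with profile $z$, and a locally exponentially stable equilibrium at which $y^1$ is not constant. This equilibrium is outside $\mathcal E$. Any remaining viruses are added by Lemma 6, with $z'=z$. $\square$

**Remark 1.** The construction and statement i) together show that the converse of Lemma 4 holds. The $3$-rigid graphs are thus exactly the connected graphs with no $C_6$, $\Theta$, $K_{2,4}$ or $F$ minor. For every $m\ge4$, the corresponding list is $C_5$, $K_{2,3}$, $F$. In particular, a fourth virus changes the classification, but further viruses do not.

## V. Coexistence of viruses with ordered profiles

Matching is a nongeneric condition, whereas ranking is an open one. The same tools give a classification for ranked viruses. A single edge is counted as a star.

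**Theorem 2.** Consider system (1) under Assumption 1.

i) If $m\le2$, or if $G$ is a star or a triangle, then ranked viruses on $G$ have no coexistence equilibrium.

ii) In every other case, there are $m$ ranked full viruses on $G$, with $D^k=I$, that have a locally exponentially stable equilibrium at which viruses 1, 2 and 3 are present. The ranking and this equilibrium persist under small changes of the healing rates and of the infection rates supported on $G$.

*Proof of statement i):* Suppose that there is a coexistence equilibrium. Discard the absent viruses and renumber the others, so that $m\ge2$ and all are present.

Let $b$ minimize $y^1$, and let $a$ maximize $y^m$. By (4), $w_b\ge z_b^1$ and $w_a\le z_a^m$. Since $w_i=\sum_kz_i^ky_i^k$, the ranking gives

$$Y_a<w_a/z_a^m\le1\le w_b/z_b^1<Y_b .$$

Hence $y_a^k<y_b^k$ for some $k$. By the choice of $a$ and $b$, we have $1<k<m$, and so $m\ge3$.

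For this $k$, $w_a<z_a^k$ and $w_b>z_b^k$. By (4), $a$ has a neighbor $a'$, and $b$ has a neighbor $b'$, with

$$y^k_{a'}<y_a^k<y_b^k<y^k_{b'} .$$

The edges $aa'$ and $bb'$ are disjoint. This is impossible in a star or a triangle.

*Proof of statement ii):* Pairwise intersecting edges form a star or a triangle. Thus $G$ has two disjoint edges and, being connected, contains a path $H$ on four nodes.

Name these nodes $1,3,23,2$, in this order, and define $f_k$ by the rule in Section IV-C. Take $(g^1,g^2,g^3)=(1/2,1/4,0)$. The only free coordinate is $q=p_{23}^2$, and it obeys

$$\dot q=1-\tfrac74q-\tfrac14q^2 .$$

The right side has a zero in $(0,1)$, with negative derivative. There, $S_1=3/2$, $S_2=5/4$, $S_3=1$ and $S_{23}>2$, so condition a) of Lemma 7 holds. Condition b) holds with node $23$ for virus 1, node $1$ for virus 2, and nodes $1$ and $2$ for virus 3.

Lemma 5 now yields the equilibrium, and (8) gives $z^1\gg z^2\gg z^3$. Further viruses with successively smaller profiles are added by Lemma 6.

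Profiles depend continuously on the rates, so the ranking persists under small changes. The equilibrium persists because its Jacobian is Hurwitz and the subspace $x^4=\dots=x^m=\mathbf 0$ is invariant. $\square$

**Remark 2.** If $z$ in (8) is a multiple of $\mathbf 1$, then $B^1$, $B^2$ and $B^3$ each have constant row sums. Three viruses with distinct, spatially uniform reproduction numbers can therefore coexist stably on a path with four nodes, although no two of them have a coexistence equilibrium.

## VI. Global convergence to the simplex

Theorem 1 allows arbitrary rates and restricts the graph. We now allow an arbitrary graph and restrict the rates. The Lyapunov function below is of the Volterra type used for multigroup epidemics in [12]. The cancellation in its derivative is the line-sum symmetry argument that is also used in [7].

**Theorem 3.** Consider system (1) under Assumption 1, with matched viruses and $D^k=D$ for all $k$. Put $Z=\operatorname{diag}(z)$, and suppose that a single vector $\tilde u\gg\mathbf 0$ satisfies

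$$\tilde u^\top\big(-D+(I-Z)B^k\big)=\mathbf 0^\top,\qquad k\in[m]. \tag{10}$$

Then every trajectory starting in $\mathcal D\setminus\{\mathbf 0\}$ converges to a point of $\mathcal E$, and every virus that is present initially is present in the limit.

*Proof:* Discard the viruses that are absent initially. Since $\dot w_i<0$ when $w_i=1$, and each $B^k$ is irreducible, the trajectory lies in the interior of $\mathcal D$ for $t>0$.

By (10), the vector $\pi=ZD\tilde u$ satisfies $\pi^\top P^k=\pi^\top$ for all $k$. For $\alpha\gg\mathbf 0$ with $\sum_k\alpha_k=1$, define

$$V_\alpha=-\sum_i\frac{\pi_i}{\delta_i}\Big(\frac1{c_i}\log\sigma_i+\sum_k\alpha_k\log y_i^k\Big).$$

This function is strictly convex, and its sublevel sets are compact subsets of the interior of $\mathcal D$. Its gradient vanishes at the point $y^k=\alpha_k\mathbf 1$, which is therefore its unique minimizer.

From (2), (3) and $\pi^\top P^k=\pi^\top$, we obtain

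$$\dot V_\alpha=\sum_i\pi_iY_i\Big(1-\frac1{\sigma_i}\Big)-\sum_{k,i,j}\alpha_k\pi_iP_{ij}^k\Big(\frac{\sigma_iy_j^k}{y_i^k}-1\Big).$$

Let $\phi(t)=t-1-\log t$, which is positive for $t>0$ except at $t=1$. Stationarity of $\pi$ gives $\sum_{i,j}\pi_iP_{ij}^k\log(y_j^k/y_i^k)=0$. Using also $Y_i=1-(\sigma_i-1)/c_i$, we find

$$\dot V_\alpha=-\sum_i\pi_i\Big(\phi(1/\sigma_i)+\frac{(\sigma_i-1)^2}{c_i\sigma_i}\Big)-\sum_{k,i,j}\alpha_k\pi_iP_{ij}^k\,\phi\Big(\frac{\sigma_iy_j^k}{y_i^k}\Big)\le0 .$$

Equality requires $Y=\mathbf 1$ and, by irreducibility, that every $y^k$ be constant. By LaSalle's invariance principle, the trajectory has a limit point $y^k=\alpha_k^*\mathbf 1$, with $\alpha^*\gg\mathbf 0$ and $\sum_k\alpha^*_k=1$.

The function $V_{\alpha^*}$ is nonincreasing along the trajectory, and approaches its minimum along a sequence of times. Hence the whole trajectory converges to its minimizer. $\square$

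Identical viruses satisfy (10), so Theorem 3 contains the convergence assertion of [4, Theorem 4], though not its exponential rate. Matched viruses with common healing rates also satisfy (10) whenever all the $B^k$ are symmetric: take $\tilde u=(I-Z)^{-1}z$. It follows that the infection matrices in Theorem 1 ii) cannot all be symmetric.

## VII. Examples

*Example 1 (a stable equilibrium off the plane).* Take $G=C_6$, named as in Section IV-C, with $z=\frac12\mathbf 1$ and $D^k=I$. Let $B^k=2P^k$, where $P^k$ is the matrix of the following map. Node $k$ and its two neighbors are sent to node $k$, and the other three nodes are sent to the node opposite $k$.

Consider the state in which virus $k$ infects $1/2$ of node $k$, $1/3$ of each of its two neighbors, and nobody else. This is an equilibrium of (2), and its Jacobian is block triangular. The coordinate of virus $k$ at node $k$ contributes the eigenvalue $-1$. The two viruses present at node $kl$ contribute $-1$ and $-3$. The vanishing coordinates of each virus contribute $-1$, $-1$ and $-1/3$.

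After blending, Assumption 1 holds and the viruses are matched. As in the first step of Lemma 5, a nearby locally exponentially stable equilibrium persists in $\mathcal D$. At any endemic equilibrium with one or two viruses, exactly half of each population is infected. At this one, the average infected fraction is close to $7/12$. The mechanism is that each pair of viruses overfills the node through which the third would have to spread.

*Example 2 (an unstable point of the plane).* Let $G$ be the path $(1,2,3)$, with $m=3$ and $z=\frac34\mathbf 1$. Let $P^1$, $P^2$ and $P^3$ be the matrices of the maps that send $(1,2,3)$ to $(1,1,2)$, $(2,3,3)$ and $(2,2,2)$, respectively. Set $\delta_3^1=\delta_1^2=\theta$, set all other healing rates to one, and let $B^k=4D^kP^k$.

At the center $y^k=\frac13\mathbf 1$ of $\mathcal E$, the linearization of (2) is

$$\dot u^k=D^k\big((P^k-I)u^k-\textstyle\sum_lu^l\big).$$

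It commutes with the simultaneous exchange of viruses 1, 2 and of nodes 1, 3. Use the coordinates $(u_1^1,u_2^1,u_3^1,u_1^3,u_2^3)$ on the even subspace, and the first four of these on the odd subspace. The two blocks are

$$\begin{bmatrix}-1&0&-1&-1&0\\1&-3&0&0&-1\\-\theta&\theta&-2\theta&-\theta&0\\-1&0&-1&-2&1\\0&-2&0&0&-1\end{bmatrix},\qquad \begin{bmatrix}-1&0&1&-1\\1&-1&0&0\\\theta&\theta&-2\theta&\theta\\-1&0&1&-2\end{bmatrix}.$$

Their characteristic polynomials are

$$\lambda\big(\lambda^4+(7+2\theta)\lambda^3+(14+12\theta)\lambda^2+(7+20\theta)\lambda+10\theta-1\big)$$

and

$$\lambda(\lambda+1)\big(\lambda^2+(3+2\theta)\lambda+1+4\theta\big).$$

For $\theta=1/20$, there is a positive eigenvalue. For $\theta=1$, the quartic is $\lambda^4+9\lambda^3+26\lambda^2+27\lambda+9$, which satisfies the Routh–Hurwitz criterion. In that case, seven eigenvalues have negative real parts.

Blend the $P^k$, using the same $\eta$ for both values of $\theta$. Both conclusions persist, and Assumption 1 now holds. For $\theta=1/20$, the center of $\mathcal E$ is unstable. For $\theta=1$, the plane of equilibria is a center manifold, so this point is Lyapunov stable by the reduction principle [13, Chapter 1].

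The second system is obtained from the first by replacing $(D^k,B^k)$ with $(I,(D^k)^{-1}B^k)$. This scaling preserves local stability for two viruses [3, Lemma 3.7], and the example shows that it need not do so for three.

## VIII. Conclusion

For every number of competing SIS viruses, we characterized the contact graphs on which a common profile confines all endemic equilibria to the simplex. We also characterized those on which strictly ordered profiles exclude coexistence equilibria. In both settings, each remaining graph admits a locally exponentially stable counterexample with unit healing rates. Common healing rates and a common left Perron vector ensure global convergence of matched viruses on every graph.

The two classifications concern equilibria. As Example 2 shows, rigidity of the graph does not make every point of the simplex stable. Whether matched viruses on a rigid graph can oscillate forever is not settled here. Another open problem is to classify directed contact graphs, where the direction of each permitted transmission is prescribed.
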